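# THE RISE AND FALL OF LOW FREQUENCIES IN GRADIENT-BASED ADVERSARIAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial perturbations have been reported to be low-frequency, high-frequency and spectrally flat. An earlier analysis, for one training example and to first order in the learning rate, predicts that their low-frequency ratio eventually increases during training. We determine the whole spectral trajectory for wide two-layer ReLU networks trained by gradient descent on $n$ examples with random phases and Fourier amplitudes of order $k^{-\alpha}$. For every frequency and every training step, we bound the expected energy share of the $l_2$ Fast Gradient Method perturbation from above and below, with bounds that agree up to logarithmic factors. For a cut-off $k_c$ and small initial weights, the low-frequency ratio first approaches one at an explicit rate. This trend reverses when $n$ passes $k_c^{2\alpha-1}$, and the concentration is lost when $n$ passes $k_c^{2\alpha}$. Both exponents are sharp. For one example, we also find exactly when the earlier prediction holds.

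## 1 INTRODUCTION

A small step along the input gradient can change the prediction of a neural network (Goodfellow et al., 2014). Experiments disagree on the frequencies that such perturbations occupy. Yin et al. (2019) found a roughly uniform spectrum for normally trained models. Maiya et al. (2021) found that the spectrum depends on the dataset. Anonymous (n.d.) observed a drift towards low frequencies during training, while Caro et al. (2020) observed a drift towards high frequencies.

The closest theoretical result is Theorem 1 of Anonymous (n.d.). It asserts that the low-frequency ratio of the Fast Gradient Method (FGM) perturbation of a two-layer network increases at every sufficiently late step. Its derivation uses a single training input and discards terms of second order in the learning rate. It gives neither a rate nor a limit.

Other work describes parts of the mechanism. Linear models learn directions of large variance first (Hacohen & Weinshall, 2022). For data lying exactly in a subspace, the weights orthogonal to it stay random and make the network vulnerable (Melamed et al., 2023; Rabinovich & Weiss, 2026). The latter paper leaves data with a decaying, nonzero spectrum to future work. Dohmatob (2021) and Hao & Zhang (2024) bound the overall sensitivity of kernel-regime networks that fit noise. Wortsman & Loureiro (2025) compute the eigenvalue decay of polynomial kernels on power-law Gaussian data, and study the risk when the data spectrum is not summable.

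To our knowledge, no earlier result gives the spectrum of the perturbation throughout the training of a nonlinear network on many power-law inputs. We prove the following.

- We determine, up to logarithmic factors, the expected share of each frequency at each step. The result covers every initialization scale and every mixture of a random ReLU teacher with label noise.
- We deduce the rate at which low-frequency concentration builds up, the time at which it peaks, and two sharp thresholds in the sample size.
- We show that the final spectrum is the same for every fixed target of bounded kernel norm observed with noise.
- For one example and any width, we characterize eventual monotonicity under exact gradient descent.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 PRELIMINARIES

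**Notations** Fix $\alpha>1/2$, $A\ge1$ and a learning rate $\eta\in(0,1)$. We write $a\lesssim b$ if $a\le(\log d)^C b$ for all $d\ge d_0$, where $C$ and $d_0$ depend only on $\alpha,A,\eta$. We write $a\approx b$ if $a\lesssim b\lesssim a$, and $a\asymp b$ for equality up to constant factors.

**Discrete Fourier Transform** Let $d=2N+1$. Let $\mathbf c_0,\mathbf c_1,\mathbf s_1,\dots,\mathbf c_N,\mathbf s_N$ be the orthonormal cosine and sine basis of $\mathbb R^d$, and let $\Pi_k$ project onto the basis vectors of frequency $k$. For a cut-off $k_c$, set

$$\tau_k(g)=\frac{\|\Pi_kg\|^2}{\|g\|^2},\qquad \tau_l(g)=\sum_{k\le k_c}\tau_k(g),\qquad \tau_h(g)=\sum_{k>k_c}\tau_k(g),$$

with $\tau_k(0)=0$. The last two quantities are the ratios of the low-frequency components (LFC) and high-frequency components (HFC).

**Setup** The network is

$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r\cdot x),\qquad \sigma(z)=\max(z,0),\quad\sigma'(0)=0.$$

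**Assumption 1 (Inputs)** *The numbers $\lambda_0,\dots,\lambda_N$ sum to one and satisfy $A^{-1}\le(1+k)^{2\alpha}\lambda_k\le A$. The training inputs $x_1,\dots,x_n$ and the test input $x$ are independent copies of*

$$x(\varphi)=\sqrt{\lambda_0}\cos\varphi_0\,\mathbf c_0+\sum_{k=1}^N\sqrt{\lambda_k}\,(\cos\varphi_k\,\mathbf c_k+\sin\varphi_k\,\mathbf s_k),\tag{1}$$

*where $\varphi$ is uniform on the group $\mathbb G=\{0,\pi\}\times(\mathbb R/2\pi\mathbb Z)^N$.*

This is the power law of Anonymous (n.d.), who take $\alpha\ge1$, with random phases added.

**Assumption 2 (Labels)** *For some $\gamma\in[0,1]$, we have $y_i=\gamma f^*(x_i)+\sqrt{1-\gamma^2}\,\zeta_i$ with $\zeta_i\sim\mathcal N(0,1)$. Here $f^*$ is an infinitely wide random ReLU network, that is, the centered Gaussian process with covariance $\mathbb E_{w\sim\mathcal N(0,I)}[\sigma(w\cdot z)\sigma(w\cdot z')]$. The inputs, $f^*$ and the $\zeta_i$ are independent.*

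**Assumption 3 (Training)** *The $a_r$ are uniform signs and stay fixed. The $w_r$ start from $\mathcal N(0,\kappa^2I)$ with $\kappa>0$. These variables are independent of each other and of the data. The $w_r$ follow gradient descent with learning rate $\eta$ on $\frac1{2n}\sum_i(y_i-f(x_i))^2$.*

**Gradient-based adversarial attack** Let $f_t$ be the network after $t$ steps. Its $l_2$ FGM perturbation (Miyato et al., 2016) at $x$ is

$$\delta^{(t)}=\pm\epsilon\,\frac{\nabla f_t(x)}{\|\nabla f_t(x)\|}.$$

Neither the sign nor the radius affects the spectrum, so $\tau_k(\delta^{(t)})=\tau_k(\nabla f_t(x))$.

### 2.2 THE ONE-EXAMPLE PREDICTION

Theorem 1 of Anonymous (n.d.) concerns a network trained and attacked at the same input. Its conclusion is

$$\tau_l(\delta^{(t+1)})>\tau_l(\delta^{(t)})\quad\text{for all sufficiently large }t.\tag{2}$$

The accompanying remark adds that, after an initial period, an LFC ratio above $1/2$ stays above $1/2$. That paper assumes that the residual is bounded away from zero. We do not, because this fails on every run that converges to a fit.

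## 3 MAIN RESULTS

Section 3.1 gives the spectrum at every step. Section 3.2 derives the behavior of the LFC ratio. Section 3.3 returns to (2).

### 3.1 SPECTRAL TRAJECTORIES WITH MANY TRAINING EXAMPLES

For $t\ge1$, define

$$\bar t=\min(t,n),\qquad k_t=\min\big(d,\bar t^{\,1/(2\alpha)}\big),\qquad p_k=\min(1,\bar t\lambda_k),$$

and

$$S_t(k)=\kappa^2+\frac{\bar t}{n}\,p_k+\gamma^2\,(p_k^2+\lambda_k).$$

Since $2\alpha>1$, both $\sum_kp_k$ and $\sum_kp_k^2$ are of order $k_t$. Hence

$$S_t:=\sum_{k=0}^NS_t(k)\asymp\kappa^2d+\Big(\gamma^2+\frac{\bar t}n\Big)k_t.$$

**Theorem 1 (The full spectral trajectory of the $l_2$ FGM perturbation)** *Let Assumptions 1–3 hold with $d^{1/A}\le n\le d^A$. There is a width $m_0$, independent of $t$, such that for all $m\ge m_0$, all $t\ge1$ and all $1\le k\le N$,*

$$\mathbb E\,\tau_k(\delta^{(t)})\approx\frac{S_t(k)}{S_t}.\tag{3}$$

*The upper bound also holds for $k=0$. The expectation is over the training set, the test input and the initialization.*

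**Remark** The three terms of $S_t(k)$ come from the initial weights, from fitting individual examples, and from learning the teacher. The middle term is present even without label noise. Up to logarithms, the spectrum is flat below $k_t$. Training therefore moves a front through the frequencies, and the front stops at $\min(d,n^{1/(2\alpha)})$. If it reaches $d$, or if $\kappa\ge1$, every frequency has share $\approx1/d$. One model thus exhibits a drift to low frequencies, a later drift to high frequencies, and a flat spectrum.

### 3.2 RISE AND FALL OF THE LFC RATIO

Take $\kappa^2=1/d$, so that the initial weight vectors have about the same length as the inputs. Define

$$t_*=\sqrt{k_c^{2\alpha-1}\min(n,k_c^{2\alpha})}.$$

**Corollary 1 (Rates and turning time)** *In Theorem 1, let $\kappa^2=1/d$, $\gamma\ge1/A$ and $1\le k_c\le d/4$. Then*

$$\mathbb E\,\tau_h(\delta^{(t)})\approx\frac{1+(\bar t/t_*)^2}{\bar t^{\,1/(2\alpha)}}\quad\text{if }\bar t\le k_c^{2\alpha},\qquad\qquad
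\mathbb E\,\tau_l(\delta^{(t)})\approx\frac{k_c}{k_t}\quad\text{if }\bar t\ge k_c^{2\alpha}.$$

**Remark** Let $d\to\infty$ with $k_c\asymp d^a$ and $n\asymp k_c^b$, where $0<a<1$ and $b>0$. There are three regimes.

| Sample size | Trajectory, up to logarithms | State at any $t\ge n$ |
|---|---|---|
| $b\le2\alpha-1$ | The HFC ratio decays as $t^{-1/(2\alpha)}$ until step $n$. | $\mathbb E\tau_h\approx n^{-1/(2\alpha)}\to0$ |
| $2\alpha-1<b<2\alpha$ | It decays until $t_*$, then grows as $t^{2-1/(2\alpha)}$ until step $n$. | $\mathbb E\tau_h\approx(n^{1/(2\alpha)}/k_c)^{2\alpha-1}\to0$ |
| $b>2\alpha$ | It decays until $t_*=k_c^{2\alpha-1/2}$, then grows towards one. | $\mathbb E\tau_l\approx k_c/k_n\to0$ |

In the last regime, Markov's inequality shows that the LFC ratio tends to one in probability at step $\lceil t_*\rceil$ and to zero in probability at step $n$. The persistence described in Section 2.2 therefore does not extend to large training sets.

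The final state does not depend on having a random teacher. Let $\mathcal H$ be the reproducing kernel Hilbert space on the unit sphere of the tangent kernel $K(z\cdot z')$, where

$$K(u)=\frac{u(\pi-\arccos u)}{2\pi}.$$

**Theorem 2 (The final spectrum for a fixed target)** *In Theorem 1, replace Assumption 2 by $y_i=f^\circ(x_i)+\zeta_i$, where $f^\circ$ is deterministic and $\|f^\circ\|_{\mathcal H}\le A$. Then, for all sufficiently large $m$, all $t\ge n$ and all $1\le k\le N$,*

$$\mathbb E\,\tau_k(\delta^{(t)})\approx\frac{\kappa^2+\min(1,n\lambda_k)}{\kappa^2d+k_n}.$$

*The upper bound also holds for $k=0$.*

**Remark** The last column of the table therefore holds for these targets too. With noisy labels, low-frequency concentration is lost even when the target is the linear function $\mathbf c_1\cdot x$, which involves only frequency one.

### 3.3 EXACT MONOTONICITY WITH ONE TRAINING EXAMPLE

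Fix one input $x$ of the form (1), a label $y$ and a cut-off $1\le k_c<N$. Train on $(x,y)$ under Assumption 3 and attack the same $x$. Write $P=\sum_{k\le k_c}\Pi_k$.

**Theorem 3 (When the LFC ratio eventually increases)**

*(a) Let $m$ be arbitrary. Suppose some initially active neuron has $a_r(y-f_0(x))>0$. Then there is $v\perp x$ such that $\nabla f_t(x)=f_t(x)\,x+v$ for all large $t$. Almost surely,*

$$\Xi=y\big(\tau_l(x)\|v\|^2-\|Pv\|^2\big)+\langle Px,v\rangle\big(\|v\|^2-y^2\big)$$

*is nonzero. If $(y-f_0(x))\Xi>0$, then (2) holds. If this product is negative, the LFC ratio strictly decreases at every sufficiently late step.*

*(b) Let $y=1$, fix $k_c$, and let $m,d\to\infty$. The probability of (2) tends to one if and only if $\kappa\to0$ and $\kappa d\to\infty$.*

**Remark** For ReLU networks, this proves (2) without a first-order approximation, and shows that a condition on the initialization is necessary. The hypothesis $\tau_l(x)>1/2$ of Anonymous (n.d.) is not needed.

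## 4 CONCLUSION

On power-law data, gradient descent spreads the FGM perturbation over a band whose width grows as $\min(t,n)^{1/(2\alpha)}$. Low-frequency concentration is the phase in which this band outweighs the initialization and still lies below the cut-off.

Theorems 1 and 2 concern ReLU networks in the kernel regime, and we have not estimated $m_0$. They identify exponents, and do not determine the sign of each single-step change when $n>1$. Feature learning, dependent phases, other activations and iterative attacks remain to be studied.

## REFERENCES

A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

Anonymous. A frequency domain analysis of gradient-based adversarial examples. Manuscript under double-blind review, n.d.

J. O. Caro, Y. Ju, R. Pyle, S. Dey, W. Brendel, F. Anselmi and A. Patel. Local convolutions cause an implicit bias towards high frequency adversarial examples. arXiv:2006.11440, 2020.

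Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

E. Dohmatob. Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630, 2021.

S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 38, 2010.

I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.

G. Hacohen and D. Weinshall. Principal components bias in over-parameterized linear models, and its manifestation in deep neural networks. *JMLR*, 23, 2022.

Y. Hao and T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236, 2024.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

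S. R. Maiya, M. Ehrlich, V. Agarwal, S.-N. Lim, T. Goldstein and A. Shrivastava. A frequency perspective of adversarial robustness. arXiv:2111.00861, 2021.

O. Melamed, G. Yehudai and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*, 2023.

T. Miyato, A. Dai and I. Goodfellow. Adversarial training methods for semi-supervised text classification. arXiv:1605.07725, 2016.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

E. Rabinovich and Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.

A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NeurIPS*, 2017.

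J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.

D. Yin, R. Gontijo Lopes, J. Shlens, E. D. Cubuk and J. Gilmer. A Fourier perspective on model robustness in computer vision. *NeurIPS*, 2019.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Given the inputs, the gradient of a wide network is asymptotically Gaussian. We reduce its covariance to two quadratic forms, estimate them by Fourier analysis on the phase group $\mathbb G$, and then account for the normalization in FGM.

Put $L=\log d$. A quantity is *negligible* if it is $O(d^{-B})$ for every fixed $B$, uniformly in $n,t,k,\kappa,\gamma$. For positive semidefinite matrices, $\lesssim$ and $\approx$ refer to the semidefinite order.

For unit vectors $z,z'$ with $u=z\cdot z'$ and $w\sim\mathcal N(0,I)$, the arc-cosine formulas (Cho & Saul, 2009) are

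$$u\,\mathbb P(w\cdot z>0,\ w\cdot z'>0)=K(u),\qquad \mathbb E\,\sigma(w\cdot z)\sigma(w\cdot z')=J(u):=K(u)+\frac{\sqrt{1-u^2}}{2\pi}.$$

Since $K(u)=u/4+u\arcsin(u)/(2\pi)$ and $J'(u)=K(u)/u$,

$$K(u)=\sum_{j\ge1}b_ju^j,\qquad J(u)=\frac1{2\pi}+\sum_{j\ge1}\frac{b_j}{j}u^j.\tag{4}$$

Here $b_1=1/4$, $b_j\asymp j^{-3/2}$ for even $j\ge2$, all other $b_j$ vanish, and $\sum_jb_j=1/2$.

Let $X$ have rows $x_i$, and let $\mathbf K,\mathbf J$ be the Gram matrices of $K,J$ on these rows. With $u_i=x\cdot x_i$, let $V$ have rows

$$V_i=K'(u_i)x_i+\big(K(u_i)-u_iK'(u_i)\big)x.$$

Finally, put $h_t(\mu)=\frac\eta n\sum_{s<t}(1-\eta\mu/n)^s$.

#### Step 1: The wide limit

The training argument below follows Jacot et al. (2018) and Du et al. (2019). For the input gradient we must also keep the neurons that change activation at $x$, because their contribution does not vanish.

**Lemma 1** *Fix $y\in\mathbb R^n$ and pairwise nonparallel unit vectors $x,x_1,\dots,x_n$ with $\mathbf K\succ0$. As $m\to\infty$, in probability,*

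$$\sup_t\big\|\nabla f_t(x)-\nabla f_0(x)-V^\top h_t(\mathbf K)(y-f_0(X))\big\|\to0.$$

*Proof.* Constants in this proof may depend on everything except $m$ and $t$. Write $w_r=w_r(0)$, $\Delta_t=y-f_t(X)$ and $\varsigma=\eta\lambda_{\min}(\mathbf K)/n$. By tightness, it suffices to work on the event $\|\Delta_0\|\le B$ for a fixed $B$. Set $B_1=2B/\varsigma$ and

$$\mathcal I=\{r:\min_i|w_r\cdot x_i|\le B_1/\sqrt m\},\qquad \mathcal I'=\{r:|w_r\cdot x|\le B_1/\sqrt m\}.$$

Each pair $(w_r\cdot x,w_r\cdot x_i)$ is a nondegenerate Gaussian. Hence

$$\mathbb E\sum_{r\in\mathcal I\cup\mathcal I'}(1+\|w_r\|^2)=O(\sqrt m),\qquad \mathbb E\sum_{r\in\mathcal I\cap\mathcal I'}\|w_r\|=O(1).\tag{5}$$

Suppose $\|\Delta_s\|\le(1-\varsigma/2)^sB$ for $s\le t$. Step $s$ moves each weight by at most $\|\Delta_s\|/\sqrt m$. Up to time $t+1$, each weight therefore stays within $B_1/\sqrt m$ of its initial value, and neurons outside $\mathcal I$ keep their activations on the training set. Each neuron changes an output by at most $\|\Delta_t\|/m$ at step $t$. The law of large numbers for the initial activations now gives

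$$\|\Delta_{t+1}-(I-\eta\mathbf K/n)\Delta_t\|\le\varepsilon_m\|\Delta_t\|,$$

where $\varepsilon_m\to0$ in probability and does not depend on $t$. When $\varepsilon_m\le\varsigma/2$, the induction continues for all $t$. Summing the geometric errors shows that $c_t=\frac\eta n\sum_{s<t}\Delta_s$ satisfies

$$\|c_t\|_1\le B_1,\qquad \sup_t\|c_t-h_t(\mathbf K)\Delta_0\|=O(\varepsilon_m).$$

Let $U_r(c)=\sum_ic_i\mathbf 1[w_r\cdot x_i>0]x_i$. For $r\notin\mathcal I$ we have $w_r(t)=w_r+a_rU_r(c_t)/\sqrt m$. Therefore

$$\nabla f_t(x)-\nabla f_0(x)=\frac1m\sum_r\mathbf 1[w_r\cdot x>0]\,U_r(c_t)+F_m(c_t)+o_{\mathbb P}(1),$$

where

$$F_m(c)=\frac1{\sqrt m}\sum_ra_r\Big(\mathbf 1\Big[w_r\cdot x+\frac{a_r\,x\cdot U_r(c)}{\sqrt m}>0\Big]-\mathbf 1[w_r\cdot x>0]\Big)w_r.$$

Indeed, the error is $O\big(|\mathcal I\cup\mathcal I'|/m+m^{-1/2}\sum_{\mathcal I\cap\mathcal I'}\|w_r\|\big)$ uniformly in $t$, and (5) applies.

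As a linear function of $c$, the first sum converges to $\sum_ic_i\frac{\pi-\arccos u_i}{2\pi}x_i$. For fixed $c$ with $\|c\|_1\le B_1$, the variance of $F_m(c)$ is $O(m^{-1/2})$ by (5). To find its mean, write $w=sx/\sqrt m+w^\perp$ with $w^\perp\perp x$ and integrate over $s$. By dominated convergence, the mean tends to

$$\frac1{\kappa\sqrt{2\pi}}\sum_ic_iu_i\,\mathbb E\big[\mathbf 1[w^\perp\cdot x_i>0]w^\perp\big]=\sum_ic_i\frac{u_i(x_i-u_ix)}{2\pi\sqrt{1-u_i^2}}.$$

The two limits add up to $V^\top c$.

It remains to make the convergence of $F_m$ uniform on $\|c\|_1\le B_1$. If $\|c'-c\|_1\le\varepsilon$, only neurons with $|\sqrt m\,w_r\cdot x+a_rx\cdot U_r(c)|\le\varepsilon$ contribute to $F_m(c')-F_m(c)$. The shift $a_rx\cdot U_r(c)$ takes at most $2^{n+1}$ values. Thus $\mathbb E\sup_{c'}\|F_m(c')-F_m(c)\|=O(\varepsilon)$ uniformly in $m$. A finite net completes the proof. ∎

By the central limit theorem, $(\nabla f_0(x),f_0(X))$ converges in law to a centered Gaussian pair $(g_0,\mathbf f_0)$, independent of $y$ given the inputs. With $h_\infty(\mu)=1/\mu$, define

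$$G_t=g_0+V^\top h_t(\mathbf K)(y-\mathbf f_0),\qquad 1\le t\le\infty.$$

Given the inputs, $G_t$ is a centered Gaussian vector. Call its covariance $\Sigma_t$.

#### Step 2: Reduction to a kernel of polylogarithmic degree

We use the known principle that high Hadamard powers of a Gram matrix act as a ridge (El Karoui, 2010; Oymak & Soltanolkotabi, 2020).

Let $\vartheta=\min_{1\le k\le\lceil L^2\rceil}\lambda_k$, and let $D$ be the least even integer with $D\ge L^2/\vartheta$. Then $\vartheta\approx D\approx1$. Two independent inputs have inner product

$$u=\sum_k\lambda_k\cos(\varphi_k-\varphi_k').$$

If $u>1-\vartheta$, all the cosines with $1\le k\le\lceil L^2\rceil$ are positive. If $u<-1+\vartheta$, they are all negative. Therefore

$$\mathbb P(|u|>1-\vartheta)\le2^{1-L^2}.\tag{6}$$

Let $\Omega_0$ be the event that all pairs among $x,x_1,\dots,x_n$ have $|u|\le1-\vartheta$. Its complement has negligible probability. For such $u$, the sum $\sum_{j\ge D-2}j|u|^{j-1}$ is negligible.

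Let $K_D(u)=\sum_{j\le D}b_ju^j$, with Gram matrix $\mathbf K_D$. It has the feature map

$$\Phi=\bigoplus_{j=1}^D\sqrt{b_j}\,\Phi_j,\qquad \Phi_j(z)=z^{\otimes j}/\|z\|^{j-1},$$

of dimension at most $d^{D+1}$. On the unit sphere, $\|\Phi\|\le1$, and $\Phi$ is $\sqrt D$-Lipschitz because $1-u^j\le j(1-u)$. For a unit vector $e$,

$$\partial_e\Phi_j(x)=\sum_{l=1}^jx^{\otimes(l-1)}\otimes e\otimes x^{\otimes(j-l)}-(j-1)(e\cdot x)x^{\otimes j}.\tag{7}$$

Its squared norm is $(e\cdot x)^2+j(1-(e\cdot x)^2)\in[1,j]$. Put $\psi_e=\partial_e\Phi(x)$, so that $\|\psi_e\|^2\le D$. Define $v_e\in\mathbb R^n$ by

$$(v_e)_i=\langle\psi_e,\Phi(x_i)\rangle=K_D'(u_i)\,e\cdot x_i+\big(K_D(u_i)-u_iK_D'(u_i)\big)\,e\cdot x.\tag{8}$$

Let $\rho=L^{C_0}+n/\bar t$, where $C_0$ will be fixed in Step 5. For large $d$,

$$1\le\rho\le2n,\qquad 1/\rho\approx\bar t/n,\qquad \bar p_k:=\min(1,n\lambda_k/\rho)\approx p_k.$$

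With $R=(\mathbf K_D+\rho)^{-1}$ and $\hat\Gamma=\sum_i\Phi(x_i)\Phi(x_i)^\top$, set

$$\begin{aligned}Q_1(e)&=\|Rv_e\|^2=\langle\psi_e,\hat\Gamma(\hat\Gamma+\rho)^{-2}\psi_e\rangle,\\ Q_2(e)&=v_e^\top R\mathbf K_DRv_e=\|\hat\Gamma(\hat\Gamma+\rho)^{-1}\psi_e\|^2.\end{aligned}\tag{9}$$

**Lemma 2** *On $\Omega_0$, we have $\mathbf K\gtrsim I$ and $\Sigma_t\gtrsim\kappa^2I$. For every unit $e$, up to a negligible additive error,*

$$e^\top\Sigma_te\approx\kappa^2+Q_1(e)+\gamma^2Q_2(e).$$

*Proof.* Let $\beta=\sum_{j>D}b_j\approx1$. On $\Omega_0$, both $\mathbf K-\mathbf K_D-\beta I$ and $Ve-v_e$ have negligible norm. Hence $\mathbf K\approx\mathbf K_D+I$.

We have $XX^\top\succeq\lambda_0ss^\top$ for a sign vector $s$. The Schur product theorem, applied to the term $j=2$, gives

$$\mathbf K_D\succeq b_2\lambda_0^2\,\mathbf 1\mathbf 1^\top.\tag{10}$$

By (4) and (10), $\mathbf J\lesssim\mathbf K$. Conversely, the terms of $\mathbf J$ with $j\le D$ dominate $\mathbf K_D/D$, and its remaining terms are $\gtrsim I$. So $\mathbf J\approx\mathbf K$, and

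$$\operatorname{Cov}(y\mid X)=\gamma^2\mathbf J+(1-\gamma^2)I\approx\gamma^2\mathbf K+I.$$

Put $\omega=h_t(\mathbf K)Ve$. Then $e\cdot G_t$ is the sum of the independent terms $\omega\cdot y$ and $e\cdot g_0-\omega\cdot\mathbf f_0$.

*The label term.* We compare early stopping with a ridge, as in Ali et al. (2019). For $0<\mu\le n$,

$$\frac{1-e^{-\eta t\mu/n}}{\mu}\le h_t(\mu)\le\min\Big(\frac1\mu,\frac{\eta t}n\Big),$$

so $h_t(\mu)\asymp(\mu+n/(\eta t))^{-1}$. On the spectrum of $\mathbf K\gtrsim I$, this is $\approx(\mu+\rho)^{-1}$. Thus

$$\operatorname{Var}(\omega\cdot y)\approx(Ve)^\top(\gamma^2\mathbf K+I)(\mathbf K+\rho)^{-2}Ve.$$

All norms here are at most polynomial in $d$. Replacing $\mathbf K$ by $\mathbf K_D+\beta I$ and $Ve$ by $v_e$ therefore has negligible effect. Dropping $\beta\le1\le\rho$ then costs a constant factor and leaves $Q_1(e)+\gamma^2Q_2(e)$.

*The initialization term.* We have $\operatorname{Var}(e\cdot g_0)=\kappa^2/2$. Also,

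$$\kappa^{-2}\operatorname{Var}(\omega\cdot\mathbf f_0)=\omega^\top\mathbf J\omega\lesssim(Ve)^\top\mathbf K^{-1}Ve\lesssim1+v_e^\top(\mathbf K_D+I)^{-1}v_e\le1+\|\psi_e\|^2\lesssim1.$$

For the lower bound, the variance of this term divided by $\kappa^2$ equals

$$\mathbb E_{w\sim\mathcal N(0,I)}\Big(\partial_e\sigma(w\cdot x)-\sum_i\omega_i\sigma(w\cdot x_i)\Big)^2.$$

Replace the derivative by a difference quotient. By (4) and homogeneity, the result is a quadratic form in the kernel

$$\frac{\|z\|\|z'\|}{2\pi}+\sum_j\frac{b_j}j\langle\Phi_j(z),\Phi_j(z')\rangle,$$

whose terms are all positive semidefinite. Keep only $j=D$ and pass to the limit by dominated convergence. This gives the lower bound

$$\frac{b_D}D\Big\|\partial_e\Phi_D(x)-\sum_i\omega_i\Phi_D(x_i)\Big\|^2\ge\frac{b_D}D\Big(1-4D\sum_i|\omega_i||u_i|^{D-1}\Big).$$

The sum is negligible because $\|\omega\|\lesssim\sqrt n$. The bound is therefore $\gtrsim1$. ∎

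#### Step 3: Counting eigenvalues

The characters of $\mathbb G$ are $\chi_\nu(\varphi)=e^{\mathrm i\nu\cdot\varphi}$, for $\nu\in\mathbb Z_2\times\mathbb Z^N$. Let $1_k$ be the $k$-th generator of this lattice. Let $W_j$ be the random walk from $0$ that chooses $k$ with probability $\lambda_k$ and moves by $\pm1_k$ with a uniform sign. Write $q_j(\nu)=\mathbb P(W_j=\nu)$.

The characteristic function of one step is $\sum_k\lambda_k\cos\varphi_k$. Hence

$$K_D\big(x(\varphi)\cdot x(\varphi')\big)=\sum_\nu\mu_\nu\chi_\nu(\varphi-\varphi'),\qquad \mu_\nu=\sum_{j\le D}b_jq_j(\nu).\tag{11}$$

The eigenvalue $\mu_\nu$ is unchanged when any one coordinate of $\nu$ changes sign. Define

$$s_\nu=\frac{n\mu_\nu}{n\mu_\nu+\rho},\qquad H_k=\frac1{n\lambda_k}\sum_\nu\nu_k^2s_\nu^2\quad(1\le k\le N).$$

The term $j=1$ gives

$$\mu_{1_k}\ge\lambda_k/8,\qquad s_{1_k}\ge\bar p_k/9.\tag{12}$$

**Lemma 3** *For $1\le k\le N$, we have $H_k\gtrsim\bar p_k/\rho$, with constants independent of $C_0$.*

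*Proof.* If $n\lambda_k\le\rho$, the term $\nu=1_k$ suffices by (12). Otherwise put $\theta=\rho/(n\lambda_k)\in[1/n,1)$. We will find $\gtrsim1/\theta$ indices with $\nu_k\ne0$ and $s_\nu\gtrsim1$. This gives $H_k\gtrsim1/(n\lambda_k\theta)=1/\rho$.

We have $q_0(W_0)=1>\theta$. By Fourier inversion and (6), $\max_\nu q_{D-2}(\nu)\le\mathbb E|u|^{D-2}$ is negligible, and so is less than $\theta$. There is therefore a first time $j\le D-2$ at which $q_j(W_j)<\theta$.

Since $2\alpha>1$, we can choose $k_0\lesssim1$ with $D\sum_{l>k_0}\lambda_l\le1/2$. Put $\lambda_*=\min_{l\le k_0}\lambda_l/2\gtrsim1$. With probability at least $1/2$, the first $D$ steps use only frequencies up to $k_0$. On that event, at the time just defined,

$$q_j(W_j)\ge\lambda_*\,q_{j-1}(W_{j-1})\ge\lambda_*\theta.$$

Consequently, for some deterministic $j\le D-2$, the set $\{\nu:\lambda_*\theta\le q_j(\nu)<\theta\}$ has $q_j$-mass at least $1/(2D)$. It has at least $1/(2D\theta)$ elements.

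Move each element by $+1_k$ if $\nu_k\ge0$, and by $-1_k$ otherwise. If $j$ is even, also add $1_0$. This map is injective, and its images have nonzero $k$-th coordinate. The total number $j'$ of steps is even and at most $D$. Each image $\nu'$ thus satisfies

$$\mu_{\nu'}\ge b_{j'}\cdot\lambda_*\theta\cdot\frac{\lambda_k}2\cdot\lambda_0\gtrsim\frac\rho n,$$

so $s_{\nu'}\gtrsim1$. ∎

#### Step 4: The energy at one frequency

Let $E_k$ be the sum of $Q_1(e)+\gamma^2Q_2(e)$ over an orthonormal basis of the range of $\Pi_k$. It does not depend on the basis.

**Lemma 4** *For all inputs of the form (1), $E_k\lesssim(1/\rho+\gamma^2)\bar p_k$. For $k\ge1$,*

$$\mathbb EE_k\approx\bar p_k/\rho+\gamma^2(\bar p_k^2+\lambda_k),$$

*and the upper bound also holds for $k=0$.*

*Proof of the upper bounds.* Let $e$ be a unit vector in the range of $\Pi_k$. By (8), $\|v_e\|^2\le D^2n\lambda_k$. By (9),

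$$\max\big(\rho Q_1(e),Q_2(e)\big)\le\min\big(\|\psi_e\|^2,\|v_e\|^2/\rho\big)\lesssim\bar p_k.\tag{13}$$

This proves the first claim. It also proves the upper bound on $\mathbb EE_k$ if $\bar p_k=1$, or if $k=0$, where $\bar p_0\ge\lambda_0/2$.

In the remaining case, fix $x$ and put $x^\circ=x-\Pi_kx$. Define $\psi^\circ$ in the same way as $\psi_e$, but delete the last term of (7) and replace $x$ by $x^\circ$. Telescoping gives $\|\psi_e-\psi^\circ\|\le D^2\sqrt{\lambda_k}$. Moreover,

$$\hat\Gamma\psi^\circ=\sum_iZ_i,\qquad Z_i=K_D'(x^\circ\cdot x_i)\,(e\cdot x_i)\,\Phi(x_i).$$

The $Z_i$ are i.i.d. with $\|Z_i\|\lesssim\sqrt{\lambda_k}$. Adding $\pi$ to the $k$-th phase of $x_i$ preserves its law, reverses the scalar factor in $Z_i$, and changes $\Phi(x_i)$ by at most $2\sqrt{D\lambda_k}$. Hence $\|\mathbb EZ_i\|\lesssim\lambda_k$. Since $\sqrt{Q_2(e)}\le\|\psi_e-\psi^\circ\|+\|\hat\Gamma\psi^\circ\|/\rho$, we obtain

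$$\mathbb EQ_2(e)\lesssim\lambda_k+\frac{n\lambda_k+n^2\lambda_k^2}{\rho^2}=\lambda_k+\frac{\bar p_k}\rho+\bar p_k^2.$$

*Proof of the lower bounds.* Write $x=x(\varphi)$ and $x_i=x(\varphi^i)$. We use the orthonormal basis

$$e_k=\lambda_k^{-1/2}\,\partial x/\partial\varphi_k,\qquad e_k'=\lambda_k^{-1/2}\,\Pi_kx.$$

Let $\xi_\nu=(\overline{\chi_\nu(\varphi^i)})_{i\le n}$. Differentiating (11) gives

$$v_{e_k}=\lambda_k^{-1/2}\sum_\nu\mathrm i\,\nu_k\mu_\nu\chi_\nu(\varphi)\,\xi_\nu.\tag{14}$$

We have $\|\xi_\nu\|^2=n$ and

$$\mathbb E\,\xi_\nu^*\mathbf K_D\xi_\nu/n=K_D(1)+(n-1)\mu_\nu\le\rho+n\mu_\nu.$$

Apply Jensen's inequality to the expected spectral measure of $\mathbf K_D$ at $\xi_\nu/\sqrt n$. This gives

$$\mathbb E\,\xi_\nu^*R^a\xi_\nu\ge\frac{n}{2^a(\rho+n\mu_\nu)^a},\qquad a=1,2.$$

By (14), Parseval's identity in $\varphi$, and Lemma 3,

$$\mathbb EQ_1(e_k)=\lambda_k^{-1}\sum_\nu\nu_k^2\mu_\nu^2\,\mathbb E\,\xi_\nu^*R^2\xi_\nu\ge H_k/4\gtrsim\bar p_k/\rho.$$

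For $Q_2$, keep only $\nu=1_k$ in Parseval's identity. By (11), $\mathbf K_D\succeq\mu_\nu\xi_\nu\xi_\nu^*$. Together with (12), this yields

$$\mathbb EQ_2(e_k)\ge\lambda_k^{-1}\mu_\nu^3\,\mathbb E(\xi_\nu^*R\xi_\nu)^2\ge\frac{\mu_\nu s_\nu^2}{4\lambda_k}\gtrsim\bar p_k^2.$$

It remains to obtain the term $\lambda_k$. If $D^2\lambda_k>b_2\lambda_0^2$, then $\bar p_k^2\ge\lambda_k^2/4\gtrsim\lambda_k$, and we are done. Otherwise, (8) gives

$$\lambda_k^{-1/2}(v_{e_k'})_i=K_D'(u_i)\cos(\varphi_k-\varphi_k^i)+\big(K_D(u_i)-u_iK_D'(u_i)\big).$$

The second term is at most $-b_2u_i^2$, so its mean is at most $-b_2\lambda_0^2$. Adding $\pi$ to $\varphi^i_k$ and using $|K_D''|\le D^2/2$ shows that the first term has mean at most $D^2\lambda_k/2\le b_2\lambda_0^2/2$. Hence $|\mathbb E\,\mathbf 1^\top v_{e_k'}|\gtrsim n\sqrt{\lambda_k}$. Since $\|\mathbf K_D\|+\rho\le3n$, (10) gives

$$\mathbb EQ_2(e_k')\ge\frac{b_2\lambda_0^2}{9n^2}\,\mathbb E(\mathbf 1^\top v_{e_k'})^2\gtrsim\lambda_k.\qquad∎$$

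#### Step 5: The total energy

To divide by $\|G_t\|^2$, we need a lower bound on the covariance that holds with high probability. Put

$$\ell=\min\big(N,\,5\lceil(n/\rho)^{1/(2\alpha)}\rceil\big).$$

Then $\ell\ge5$ and $\ell\approx k_t$. For $k\le\ell$, the number $\bar p_k$ is bounded below by a positive constant independent of $C_0$.

**Lemma 5** *If $C_0$ is large enough, there is an event $\Omega_1$, whose complement has negligible probability, on which $Q_1(e)\gtrsim1/\rho$ and $Q_2(e)\gtrsim1$ for every unit $e\in\operatorname{span}(e_1,\dots,e_\ell)$.*

*Proof.* Define $Q_1^\circ,Q_2^\circ$ by the right-hand sides of (9), with $\Gamma=\mathbb E\hat\Gamma$ in place of $\hat\Gamma$. Let $\mathcal S\psi=\langle\psi,\Phi(x(\cdot))\rangle\in L^2(\mathbb G)$. Then $\Gamma=n\mathcal S^*\mathcal S$, and $\mathcal S\mathcal S^*$ has eigenpairs $(\mu_\nu,\chi_\nu)$. For any function $F$,

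$$\Gamma F(\Gamma)=n\mathcal S^*F(n\mathcal S\mathcal S^*)\mathcal S.$$

If $e=\sum_kz_ke_k$, the Fourier coefficients of $\mathcal S\psi_e$ have moduli $\mu_\nu|\sum_kz_k\nu_k/\sqrt{\lambda_k}|$. When we square and sum, cross terms cancel by the sign symmetry of $\mu_\nu$. Lemma 3 and (12) give

$$\rho Q_1^\circ(e)=\rho\sum_kz_k^2H_k\gtrsim1,\qquad Q_2^\circ(e)=\sum_k\frac{z_k^2}{\lambda_k}\sum_\nu\nu_k^2\mu_\nu s_\nu^2\gtrsim1,\tag{15}$$

with constants independent of $C_0$.

We now compare the regularized covariances, a standard step in kernel regression (see Rudi & Rosasco, 2017). The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) says that independent, centered, symmetric $q\times q$ matrices with $\|Y_i\|\le B$ and $\|\sum_i\mathbb EY_i^2\|\le B'$ satisfy

$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge z\Big)\le2q\exp\Big(-\frac{z^2}{2B'+2Bz/3}\Big).$$

Apply it to the centered versions of $(\Gamma+\rho)^{-1/2}\Phi(x_i)\Phi(x_i)^\top(\Gamma+\rho)^{-1/2}$, with $B=B'=1/\rho$ and $z=\rho^{-1/4}$. Except with probability $2d^{D+1}e^{-3\sqrt\rho/8}$,

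$$(1-z)(\Gamma+\rho)\preceq\hat\Gamma+\rho\preceq(1+z)(\Gamma+\rho).$$

On this event, the contractions $\hat M=\rho(\hat\Gamma+\rho)^{-1}$ and $M=\rho(\Gamma+\rho)^{-1}$ differ in norm by at most $2z$. Now

$$\rho Q_1(e)=\langle\psi_e,(\hat M-\hat M^2)\psi_e\rangle,\qquad Q_2(e)=\langle\psi_e,(I-\hat M)^2\psi_e\rangle.$$

Each therefore differs from its counterpart in (15) by at most $6D\rho^{-1/4}$. Since $\rho\ge L^{C_0}$, a large fixed $C_0$ makes this less than half the lower bounds in (15). It also makes the failure probability negligible. ∎

#### Step 6: Normalization

Condition on inputs in $\Omega=\Omega_0\cap\Omega_1$, and write $\mathbb E'$ for the conditional expectation. Lemmas 2 and 4 give $\mathbb E'\|G_t\|^2\lesssim S_t$.

By Lemmas 2 and 5, $\Sigma_t\gtrsim\kappa^2I$ on $\mathbb R^d$, and its compression to an $\ell$-dimensional subspace is $\gtrsim(1/\rho+\gamma^2)I$. A Gaussian vector in $\mathbb R^q$ with covariance at least $aI$ has squared norm stochastically at least $a\chi_q^2$, whatever its mean. For $q\ge5$, we have $\mathbb E(\chi^2_q)^{-2}=1/((q-2)(q-4))$. Therefore

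$$\mathbb E'\|G_t\|^{-4}\lesssim\min\big\{(\kappa^2d)^{-2},\ ((1/\rho+\gamma^2)\ell)^{-2}\big\}\lesssim S_t^{-2}.$$

Every Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By Hölder's inequality, $(\mathbb E\|Y\|)^2\ge\mathbb E\|Y\|^2/3$. Two applications of Cauchy–Schwarz, with $Y=\Pi_kG_t$, now give

$$\frac{\mathbb E'\|\Pi_kG_t\|^2}{3\,\mathbb E'\|G_t\|^2}\le\mathbb E'\tau_k(G_t)\le\sqrt3\;\mathbb E'\|\Pi_kG_t\|^2\,\big(\mathbb E'\|G_t\|^{-4}\big)^{1/2}.\tag{16}$$

Thus $\mathbb E'\tau_k(G_t)\approx\mathbb E'\|\Pi_kG_t\|^2/S_t$ on $\Omega$.

Average over the inputs, using Lemmas 2 and 4. Because $E_k\lesssim1$ always, restricting to $\Omega$ changes $\mathbb EE_k$ negligibly. All negligible errors can be absorbed, since $S_t(k)\ge\lambda_k/n$ and $S_t(k)/S_t\ge\lambda_k/(3nd)$. We conclude that

$$\mathbb E\big[\mathbf 1_{\Omega_0}\tau_k(G_t)\big]\approx S_t(k)/S_t$$

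for $k\ge1$, with the upper bound for $k=0$.

Finally we return to finite width. Fix inputs in $\Omega_0$. Along any sequence $t_m\to t\in\mathbb N\cup\{\infty\}$, Lemma 1 shows that $\nabla f_{t_m}(x)$ converges in law to $G_t$, and so does $G_{t_m}$. By Lemma 2, $G_t\ne0$ almost surely. The function $\tau_k$ is bounded and continuous away from $0$. Compactness of $\mathbb N\cup\{\infty\}$ therefore gives

$$\sup_{t\ge1}\big|\mathbb E'\tau_k(\nabla f_t(x))-\mathbb E'\tau_k(G_t)\big|\to0\qquad(m\to\infty).$$

Integrate over $\Omega_0$ by dominated convergence. The complement contributes negligibly, so (3) holds for all $t$ and $k$ once $m$ is large. ∎

### A.2 PROOF OF COROLLARY 1

Here $S_t\asymp k_t$. If $\bar t\le k_c^{2\alpha}$, then $p_k\asymp\bar t\lambda_k$ for $k>k_c$. Since $k_c\le d/4$,

$$\sum_{k>k_c}S_t(k)\asymp1+\frac{\bar t^2}nk_c^{1-2\alpha}+\bar t^2k_c^{1-4\alpha}\asymp1+(\bar t/t_*)^2.$$

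If $\bar t\ge k_c^{2\alpha}$, then $S_t(k)\asymp1$ for every $k\le k_c$. In each case, sum (3) over the relevant band. ∎

### A.3 PROOF OF THEOREM 2

Given inputs in $\Omega_0$, the limiting gradient is the vector $G_t$ for $\gamma=0$, shifted by the mean $\bar G=V^\top h_t(\mathbf K)f^\circ(X)$. Take a unit $e$ in the range of $\Pi_k$, and let $\omega=h_t(\mathbf K)Ve$. The reproducing property gives

$$(e\cdot\bar G)^2=(\omega\cdot f^\circ(X))^2\le A^2\,\omega^\top\mathbf K\omega.$$

The computation of the label term in Lemma 2, taken with $\gamma=1$, shows that this is $\lesssim Q_1(e)+Q_2(e)$ up to a negligible error. By (13), $\|\Pi_k\bar G\|^2\lesssim p_k$.

For $t\ge n$ and $\gamma=0$, we have $S_t(k)=\kappa^2+p_k$. The shift thus adds a nonnegative amount $\lesssim S_t(k)$ to the second moment at frequency $k$. The Gaussian inequalities of Step 6, including (16), allow a nonzero mean. That step therefore applies unchanged. ∎

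### A.4 PROOF OF THEOREM 3

(a) All updates are parallel to $x$, so the components $w_r^\perp$ orthogonal to $x$ never change. This is the observation used by Melamed et al. (2023).

Let $\Delta_t=y-f_t(x)$. Inactive neurons stay inactive. An active neuron changes the output by $\theta_r\eta\Delta_t/m$ for some $\theta_r\in[0,1]$. If $a_r\Delta_t>0$, it stays active and $\theta_r=1$. By induction,

$$\Delta_{t+1}=(1-\eta\bar\theta_t)\Delta_t,\qquad 1/m\le\bar\theta_t\le1.$$

Hence $f_t(x)$ converges strictly monotonically to $y$. The active set decreases, so it eventually equals a fixed nonempty set $\mathcal A$. From then on,

$$\nabla f_t(x)=f_t(x)\,x+v,\qquad v=m^{-1/2}\sum_{r\in\mathcal A}a_rw_r^\perp.$$

Thus $\tau_l(\delta^{(t)})=F(f_t(x))$, where $F(s)=\|P(sx+v)\|^2/(s^2+\|v\|^2)$. Direct differentiation gives

$$F'(y)=\frac{2\,\Xi}{(y^2+\|v\|^2)^2}.$$

When $\Xi\ne0$, the sign of all late increments is therefore that of $\Delta_0\Xi$.

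Condition on all $a_r$ and $w_r(0)\cdot x$. These determine $\mathcal A$ and $\Delta_0$. Then $v=\varsigma Z$, where $Z$ is a standard Gaussian on $x^\perp$ and $\varsigma^2=\kappa^2|\mathcal A|/m$. Since $0<\tau_l(x)<1$, the vector $Px$ is not parallel to $x$. So $\Xi$ is a polynomial in $Z$ with nonzero cubic part, and $\Xi\ne0$ almost surely.

(b) With probability tending to one, at least $m/5$ neurons of each sign are initially active. In that case part (a) applies and $\kappa^2/5\le\varsigma^2\le\kappa^2$. Put $\tau=\tau_l(x)$. It lies in $[\lambda_0,1-\lambda_{k_c+1}]$, so it is bounded away from $0$ and $1$. Since $P$ has fixed rank,

$$\frac{\Xi}{\varsigma^2d}=\tau+o_{\mathbb P}(1)+\langle Px,Z\rangle\Big(\varsigma\,\frac{\|Z\|^2}d-\frac1{\varsigma d}\Big),\qquad \langle Px,Z\rangle\sim\mathcal N\big(0,\tau(1-\tau)\big).$$

If $\kappa\to0$ and $\kappa d\to\infty$, both the last term and $f_0(x)$ tend to zero in probability. Then $\Delta_0\Xi>0$ with probability tending to one.

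Otherwise, along a subsequence, either $\kappa$ is bounded below or $\kappa d$ is bounded above. With probability tending to one, the factor in parentheses is then at least a positive constant in the first case, and at most a negative constant in the second. Each sign of $\Xi$ therefore has conditional probability bounded away from zero. The conditioning fixes the sign of $\Delta_0$, so (2) fails with probability bounded away from zero along this subsequence. ∎
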